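# The Cost of Forgetting: Optimal Update Time for Deterministic Deletion-Robust Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

How much work must a streaming summarizer spend on each new element if up to $m$ elements may be erased along the way? For monotone submodular maximization under a cardinality constraint $k$, the cascade of Mirzasoleiman, Karbasi and Krause (2017) multiplies the update time by $m+1$. We show that for $m\ge k$ the right deterministic update time is $m/k$.

Fix any constant approximation ratio, and let $k$ exceed a constant depending on it. A deterministic algorithm with bounded memory that cannot evaluate erased elements needs $\Omega(m/k)$ value queries per insertion, on average over arbitrarily long streams. We give a deterministic algorithm with ratio arbitrarily close to $1/2$ that matches this rate. Its total cost has an additional term that is polynomial in $k$ and $m$ and logarithmic in the spread of the singleton values. Both erasure and determinism are needed for the lower bound: without either one, a constant ratio is possible at a polylogarithmic rate.

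## 1. Introduction

A streaming summarizer discards almost everything it sees. It justifies each such decision by comparing the new element with elements it already holds. When users have the right to be forgotten, those witnesses can disappear at any moment.

Mirzasoleiman et al. (2017) formalized this problem and solved it by redundancy. Their algorithm, ROBUST-STREAMING, runs a chain of $m+1$ copies of an insertion-only algorithm and discards an element only when every copy has done so. It survives any $m$ deletions with no loss in approximation, while the memory and the average update time both grow by a factor $m+1$.

Later work concentrated on the memory and the approximation ratio. We study the update time. The cascade pays its factor $m+1$ on every discarded element, even when deletions are a vanishing fraction of the stream. One might hope that $m$ deletions should instead cost an additive amount of work, independent of the stream length $n$.

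We prove that this is impossible for deterministic algorithms. For any constant ratio and large enough $k$, they need $\Omega(nm/k)$ queries whenever $n$ is at least $2k$ times their memory. Hence no deterministic black-box reduction improves the cascade's linear dependence on $m$. Under a cardinality constraint, however, a factor $k$ can be saved on long streams, and our algorithm BUFFERED-SIEVE saves it. Table 1 lists these results, together with two algorithms that show which assumptions create the cost.

| Result | Type | Deleted elements | Ratio | Queries per insertion |
|---|---|---|---|---|
| ROBUST + SIEVE-STREAMING (2017) | deterministic | erased | $1/2-\epsilon$ | $O(m\log k)$ |
| **Theorem 1** | deterministic | erased | any constant | $\Omega(m/k)$ |
| **Theorem 2** | deterministic | erased | $1/2-3\epsilon$ | $O(m/k)$ |
| Theorem 3 | deterministic | may still be queried | $1/9$ | $O(\log k)$ |
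| Theorem 4 | randomized | erased | $1/2-3\epsilon$ | $O(\log k\log m)$ |

Table 1: Average cost as $n\to\infty$, with memory independent of $n$, for $m\ge k$ and $k$ sufficiently large. The accuracy $\epsilon$, the failure probability and the spread of the singleton values are fixed.

## 2. Background and Related Work

Without deletions, SIEVE-STREAMING (Badanidiyuru et al., 2014) achieves ratio $1/2-\epsilon$ with $O(\log k/\epsilon)$ queries per element. Feldman et al. (2020) proved that $1/2$ cannot be beaten with memory independent of the stream length.

Several papers study a two-stage model in which all deletions follow the last insertion. The deterministic algorithm of Mitrović et al. (2017) stores $\tilde O(k+m)$ elements and has ratio about $0.149$. It may compare an element with order $m\log k$ buckets for each guess of the optimum. Against deletions fixed in advance, the randomized algorithm of Kazemi et al. (2018) achieves $1/2-\epsilon$ with $O(n\log k/\epsilon+mk\log^2k/\epsilon^3)$ queries during the stream. Dütting et al. (2022) and Zhang et al. (2022) treat matroids against the same adversary. The streaming algorithm of Zhang et al. makes $O(nm/\epsilon)$ queries.

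Fully dynamic algorithms store all the data. Randomized ones achieve $1/2-\epsilon$ against an oblivious adversary with $\mathrm{poly}(k,\log n,1/\epsilon)$ amortized queries (Lattanzi et al., 2020; Monemizadeh, 2020). The closest lower bound to ours is due to Chen & Peng (2022), who showed that ratio $1/2+\epsilon$ needs $n^{\tilde\Omega(\epsilon)}/k^3$ amortized queries. Their bound covers randomized algorithms, but it uses many deletions and does not apply to ratios below $1/2$. For small constant ratios, the offline lower bounds are at most linear in $n$ (Kuhnle, 2021; Li et al., 2022; Peng & Rubinstein, 2025). We know of no earlier bound showing that a fixed budget of deletions multiplies the cost of an arbitrarily long stream.

We use several existing ideas. Hiding a good solution behind a function of the cardinality goes back to Nemhauser & Wolsey (1978), and smooth versions appear in Vondrák (2013). Making large queries useless by a linear term and a cap follows Chen & Peng (2022). Our algorithm uses the thresholds of SIEVE-STREAMING and the first-fit buckets of Mitrović et al. (2017). Like the latter and Kazemi et al. (2018), it limits its guesses through the largest singleton values. The minimization inside a bucket is the classical convolution of a submodular function with a modular one (Edmonds, 1970).

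## 3. The Model

### 3.1. Insertions and Deletions

We follow Mirzasoleiman et al. (2017). The function $f:2^V\to\mathbb R_+$ is monotone and submodular with $f(\emptyset)=0$. We write $f(B\mid A)=f(A\cup B)-f(A)$.

A stream consists of $n$ insertions of distinct elements, interleaved with at most $m$ deletions, where $m\ge1$. Let $V_t$ and $D_t$ be the elements inserted and deleted by time $t$, and let
$$\mathtt{OPT}_t=\max\{f(A):A\subseteq V_t\setminus D_t,\ |A|\le k\}.$$
The *spread* $\Lambda$ is the ratio of the largest to the smallest nonzero singleton value in the stream.

### 3.2. Memory and Update Time

The elements available during step $t$ are
$$(\mathcal M_{t-1}\cup(V_t\setminus V_{t-1}))\setminus D_t .$$
The algorithm may query $f$ on any set of available elements, of any size. It then retains a subset $\mathcal M_t$ of them and outputs $A_t\subseteq\mathcal M_t$ with $|A_t|\le k$.

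The algorithm has *memory* $M$ if $|\mathcal M_t|\le M$ at all times. It is *$\alpha$-robust* if $f(A_t)\ge\alpha\,\mathtt{OPT}_t$ at all times. We measure time by the number of queries. Our lower bound allows unlimited computation and unlimited storage of other information, including all past answers.

## 4. A Lower Bound on the Update Time

Our adversary answers every query $Q$ with $g(|Q|)$, for a concave function $g$ with $g(k)<\alpha$. We show that a fast algorithm cannot rule out that $k$ of its discarded elements together have value $1$.

### 4.1. Deleting Every Witness Costs Too Much

Suppose the algorithm makes $s$ queries per element. A direct attack picks $k$ discarded elements, one after another, and deletes everything that was queried together with each of them. But a query can contain $\Theta(k)$ new elements. A typical element may therefore occur in $\Theta(sk)$ queries and have $\Theta(sk^2)$ companions. This attack can prove at best $s=\Omega(m/k^3)$.

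### 4.2. Counting Witnesses by Dimension

Fix an element $c$, and view the queries containing $c$ as vectors. We say that $c$ *pins* $e$ if the unit vector of $e$ has a substantial projection onto their span.

An element lying in $d$ queries pins only $O(d)$ elements, however large those queries are. So some discarded element is pinned by only $O(sk)$ others, which saves one factor of $k$.

### 4.3. Hiding a Solution

We split the stream into $k$ epochs and choose one lightly pinned, discarded element from each. We delete a witness only after it has pinned a small constant fraction of these choices. This saves a second factor of $k$, so $O(sk)$ deletions suffice.

We then raise the joint value of the chosen elements to $1$. Where $c$ does not pin $e$, the projection supplies a small correction that exactly cancels this change on the queries containing $c$. The curvature of $g$ absorbs these corrections, as well as the effect of the witnesses that do pin.

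**Theorem 1.** *Let $\alpha\in(0,1]$, $a=\alpha^2/9$ and $\delta=a^7/600$. Let $k\ge2/\delta$, $m\ge1$, $M\ge1$ and $n\ge2kM$. Every deterministic $\alpha$-robust algorithm with memory $M$ makes at least*
$$\frac{a\delta^3}{48}\cdot\frac{nm}{k}$$
*queries on some stream with $n$ insertions and at most $m$ deletions. This holds even under the promise that all singleton values are equal.*

All proofs are in the supplementary materials. We have not optimized the polynomial dependence on $\alpha$.

For the constant $k_0=\lceil2/\delta\rceil$, the bound is $\Omega_\alpha(m)$ queries per insertion, whereas SIEVE-STREAMING needs a constant number without deletions. So the time overhead of the cascade is optimal among deterministic black-box reductions with bounded memory.

The same $\Omega_\alpha(m)$ bound holds for partition matroids of every rank at least $k_0$. Put all arriving elements in one part of capacity $k_0$, and let the other parts receive no arrivals.

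## 5. The Buffered-Sieve Algorithm

### 5.1. A Shorter Cascade Is Not Enough

Suppose we keep only $r=O(m/k)$ threshold solutions of size $k$. One of them loses few elements, but it may still lose all its value.

**Bad Example (Copies):** Let $f(A)=1$ for every nonempty $A$, and insert $r+1$ elements. Each solution takes one element and rejects the rest. After $r$ deletions the memory is empty, although the optimum is still $1$.

Our remedy is to let an element serve as a witness only after enough other elements back it up.

### 5.2. Building Buckets

A *bucket* with threshold $\theta$ consists of a *core* $X$ and a *buffer* $B$, both initially empty. It is *open* until it has accepted $k$ elements in total, and *closed* from then on.

An open bucket that is offered $e$ declines it if $f(e\mid X)\le\theta$. Otherwise it accepts $e$ and updates
$$J\in\arg\min_{Y\subseteq B\cup\{e\}}\big[f(Y\mid X)-2\theta|Y|\big],\qquad X\leftarrow X\cup J,\qquad B\leftarrow(B\cup\{e\})\setminus J.\tag{1}$$
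A submodular function on at most $k$ elements can be minimized deterministically with $\mathrm{poly}(k)$ evaluations and arithmetic operations (Schrijver, 2000; Iwata et al., 2001). Declining an element takes $O(1)$ queries.

Copies of an element of value $k\theta$ now wait in the buffer until about $k/2$ of them have arrived, and then enter the core together. In general, the core loses at most $2\theta$ per deletion.

### 5.3. Maintaining a Solution Under Deletions

Fix $\epsilon\in(0,1/8]$. Each integer power $\theta$ of $1+\epsilon$ has a *level*, consisting of $r=\lceil m/(\epsilon k)\rceil$ buckets and a candidate solution $S$. Levels start empty and are allocated on first use. We use the following terms.

- An element $e$ is *eligible* for level $\theta$ if $\theta<f(\{e\})\le8k\theta$.
- A level is *full* if all its buckets are closed.
- To *feed* $e$ to $S$ is to add it if $|S|<k$ and $f(e\mid S)>\theta$.
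- To *restart* $S$ from a bucket is to set $S\leftarrow X\cup B$ and then feed it every element held in the level's buckets.

Let $\mu_t$ be the $(m+1)$-st largest singleton value in $V_t$, or $0$ if $|V_t|\le m$.

**Algorithm 1** BUFFERED-SIEVE

*On inserting $e$:*

1. Query $f(\{e\})$, update $\mu_t$, and permanently drop all levels with $8k\theta<\mu_t$.
2. Visit, in increasing order, the remaining non-full levels for which $e$ is eligible. At each one, feed $e$ to $S$, and offer $e$ to the open buckets until one accepts. If none does, the level *rejects* $e$.
3. Once a level $\theta_0$ has rejected $e$, skip all levels above $\theta_0/\epsilon^2$.

*On deleting $e$:* remove it from every bucket and candidate that holds it.

*Whenever a level becomes full or loses an element:* restart its candidate from the bucket that has lost the fewest elements.

*Output:* the candidate of largest value.

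**Theorem 2.** BUFFERED-SIEVE *is deterministic and $(1/2-3\epsilon)$-robust, and has memory $O\big((k+m/\epsilon)\log(2k)/\epsilon\big)$. Its total number of queries is*
$$O\!\left(\frac{\log(1/\epsilon)}{\epsilon}\Big(1+\frac m{\epsilon k}\Big)\,n\right)+\mathrm{poly}(k,m,1/\epsilon)\log(2\Lambda).$$
*Regardless of $\Lambda$, if $n\ge mk$ its average update time is $O\big((\frac m{\epsilon k}+\mathrm{poly}(k))\log(2k)/\epsilon\big)$.*

Fix $\alpha<1/2$ and a bound on the spread, and let $m\ge k\ge k_0$. By Theorems 1 and 2, the optimal deterministic number of queries per insertion on long streams is $\Theta_\alpha(m/k)$.

## 6. Two Ways Around the Lower Bound

Suppose first that deleted elements must leave the output but may still be queried. Each level can then place one permanent filter in front of its buckets.

**Theorem 3.** *If deleted elements may be retained for queries, there is a deterministic $1/9$-robust algorithm with memory $O((k+m)\log(2k))$ that makes*
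$$O(n\log(2k))+\mathrm{poly}(k,m)\log(2\Lambda)$$
*queries. The same holds in the model of Section 3 if all deletions follow the last insertion.*

Thus the cost in Theorem 1 comes from having to forget while data keeps arriving. A bounded grace period does not remove it. If deleted elements may be retained for $\tau$ further steps, Theorem 1 still holds for $n\ge2k(M+\tau)$.

The second way is to sample the buckets. This works even when the updates depend on the algorithm's earlier random choices.

**Theorem 4.** *Fix $\epsilon\in(0,1/8]$. Given $\zeta\in(0,1/2)$ and an upper bound $\Lambda$ on the spread, there is a randomized algorithm in the model of Section 3 with memory $O_\epsilon((k+m)\log(2k))$ that makes*
$$O_\epsilon\!\left(n\log(2k)\,\log\frac{(k+m)\log(2\Lambda)}{\zeta}\right)+\mathrm{poly}(k,m,1/\epsilon)\log(2\Lambda)$$
*queries. For every fixed $f$, with probability at least $1-\zeta$, it satisfies $f(A_t)\ge(1/2-3\epsilon)\mathtt{OPT}_t$ at all times. This holds even if each update is chosen after seeing all past coins.*

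## 7. Conclusion

We have determined the long-stream update time of deterministic deletion-robust summarization. For constant ratios below $1/2$, bounded spread, and $m\ge k$ with $k$ large enough, it is $\Theta(m/k)$. The cascade's linear overhead in $m$ is therefore unavoidable for a general deterministic reduction, while a factor $k$ can be saved under a cardinality constraint. It remains open whether the ratio in Theorem 3 can approach $1/2$ at a rate independent of $m$.

# Supplementary Materials

## Proof of Theorem 1

**The answers.** Let $K=\lceil2k/a\rceil$, so that $K+1\le3k/a$. On $[0,3/a]$ define
$$G(y)=2a\ln(1+y/a)+ay-\frac{a^2y^2}{12}.$$
Using $a\le1/9$ and $\ln(1+x)\le\sqrt x$, we have
$$G'\ge\frac a2,\qquad G''(y)=-\frac{2a}{(y+a)^2}-\frac{a^2}6,\qquad G(2/a)\ge\frac53,\qquad 4a\le G(1)<3\sqrt a=\alpha.\tag{2}$$
Set $g(j)=\min\{1,G(j/k)\}$ for $j<K$, and $g(j)=1$ for $j\ge K$. This function is nondecreasing and concave, so $Y\mapsto g(|Y|)$ is monotone and submodular. The adversary answers every query $Q$ with $g(|Q|)$.

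**The stream.** Split a set $V$ of $n$ elements into $k$ epochs, each of at least $\lfloor n/k\rfloor\ge2M$ elements. In epoch $i$, insert its elements one at a time. Let $U_i$ be those that are not in memory after the last of these insertions. Then
$$|U_i|\ge\lfloor n/k\rfloor/2\ge n/(4k).$$
Every query that ever meets $U_i$ is made during the insertions of epoch $i$. Let $q_i$ be the number of such queries of size less than $K$. Let $\mathcal Q_i$ consist of these queries and all singletons of $U_i$.

For $c\in V$, let $\Pi_{i,c}$ be the orthogonal projection of $\mathbb R^{U_i}$ onto
$$\operatorname{span}\{\mathbf 1_{Q\cap U_i}: c\in Q\in\mathcal Q_i\}.$$
Say that $c$ *pins* $e\in U_i$ if $\|\Pi_{i,c}\mathbf 1_e\|_2>\delta$. Every $e\in U_i$ pins itself. Since
$$\sum_{e\in U_i}\|\Pi_{i,c}\mathbf 1_e\|_2^2=\operatorname{rank}\Pi_{i,c},$$
the element $c$ pins at most $\operatorname{rank}\Pi_{i,c}/\delta^2$ elements of $U_i$.

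If $c$ lies in none of the $q_i$ queries, it pins no element other than itself. If it lies in $d\ge1$ of them, the rank is at most $d+1\le2d$. So at most $2Kq_i/\delta^2$ pairs $(c,e)$ with $c\ne e$ have $c$ pinning $e$. By averaging, there is $e_i\in U_i$ whose set $P_i$ of pinning elements satisfies
$$|P_i\setminus\{e_i\}|\le\frac{8kKq_i}{\delta^2n}.\tag{3}$$

Let $b=\lfloor\delta k\rfloor$, so that $b\ge2$ and $b\ge\delta k/2$. The adversary ends epoch $i$ by deleting every undeleted element that lies in $b$ of the sets $P_1,\dots,P_i$. Two properties follow.

- **(P1)** Each element lies in at most $\delta k$ of the sets $P_i$. A deleted element occurs in no later query, so it pins nothing in later epochs.
- **(P2)** The element $e_i$ lies in $P_j$ only for $j=i$, and hence is never deleted. This holds because no query meets both $U_i$ and $U_j$ when $j\neq i$.

Suppose this rule ever calls for more than $m$ deletions in total, and let $q$ be the number of queries made up to then. By (P2) and (3),
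$$mb\le\frac{8kKq}{\delta^2n},\qquad\text{so}\qquad q\ge\frac{a\delta^3}{48}\cdot\frac{nm}k.$$
In this case the adversary stops deleting after $m$ deletions and inserts the remaining elements. With $f(Y)=g(|Y|)$, this stream proves the theorem.

It remains to exclude the case that all $k$ epochs finish within the budget. We construct a function consistent with all answers on which the final output is not $\alpha$-approximate.

**The hidden function.** For $c\notin P_i$, let $z^{i,c}=\Pi_{i,c}\mathbf 1_{e_i}$, extended by zeros to $\mathbb R^V$. For $c\in P_i$, let $z^{i,c}=0$. The sets $U_i$ are disjoint, so
$$\sum_i|z^{i,c}_v|\le\delta\qquad\text{for all }c,v\in V.\tag{4}$$
Orthogonal projections are self-adjoint, so
$$\langle z^{i,c},\mathbf 1_Q\rangle=\mathbf 1[e_i\in Q]\qquad\text{whenever }Q\in\mathcal Q_i\text{ and }c\in Q\setminus P_i.\tag{5}$$

For $x\in[0,1]^V$ put
$$y=\frac1k\sum_{v\in V}x_v,\qquad p_i=\frac1k\sum_{v\in P_i}x_v,\qquad u_i=y-p_i,$$
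and let
$$w(u,p)=\frac{a^2}{(u+a)(p+a)^2}.$$
On the region $y\le3/a$ define
$$F(x)=G(y)+\frac1{k^2}\sum_{i=1}^kw(u_i,p_i)\sum_{c\notin P_i}x_c\big(x_{e_i}-\langle z^{i,c},x\rangle\big).\tag{6}$$
Set $f(Y)=\min\{1,F(\mathbf 1_Y)\}$ for $|Y|\le K+1$, and $f(Y)=1$ for larger sets. Clearly $f(\emptyset)=0$.

**Derivative bounds.** Write $F=G(y)+\Phi-\Psi$, where $H(u,p)=u\,w(u,p)$ and
$$\Phi=\frac1k\sum_ix_{e_i}H(u_i,p_i),\qquad\Psi=\sum_iw(u_i,p_i)R_i,\qquad R_i=\frac1{k^2}\sum_{c,v}z^{i,c}_vx_cx_v.$$
Let $\nabla_v=k\,\partial/\partial x_v$. On a function of $(u_i,p_i)$, this operator acts as $\partial_p$ if $v\in P_i$ and as $\partial_u$ otherwise.

For $u,p\ge0$ with $u+p=y$ we have $(u+a)(p+a)\ge a(y+a)$. Direct differentiation then gives
$$H\ge0,\qquad0\le H_u\le\frac a{(y+a)^2},\qquad-\frac2a\le H_p\le0,$$
$$H_{uu}\le0,\qquad H_{up}\le0,\qquad H_{pp}\le\frac6{a^2}.$$
Write $H^i=H(u_i,p_i)$. For $v\ne v'$,
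$$\nabla_v\Phi=\sum_i\mathbf 1[v=e_i]H^i+\frac1k\sum_ix_{e_i}\nabla_vH^i,$$
$$\nabla_v\nabla_{v'}\Phi=\sum_i\mathbf 1[v=e_i]\nabla_{v'}H^i+\sum_i\mathbf 1[v'=e_i]\nabla_vH^i+\frac1k\sum_ix_{e_i}\nabla_v\nabla_{v'}H^i.$$
The $e_i$ are distinct, and by (P1) at most $\delta k$ indices have $v\in P_i$. Therefore
$$\Phi\ge0,\qquad\nabla_v\Phi\ge-\frac{2\delta}a,\qquad\nabla_v\nabla_{v'}\Phi\le\frac{2a}{(y+a)^2}+\frac{6\delta}{a^2}.\tag{7}$$

The function $w$, its first partial derivatives and its second partial derivatives are bounded in absolute value by $1/a$, $2/a^2$ and $6/a^3$, respectively. By (4),
$$\sum_i|R_i|\le\delta y^2,\qquad\sum_i|\nabla_vR_i|\le2\delta y,\qquad\sum_i|\nabla_v\nabla_{v'}R_i|\le2\delta.$$
The product rule and $y\le3/a$ yield
$$|\Psi|\le\frac{9\delta}{a^3},\qquad|\nabla_v\Psi|\le\frac{24\delta}{a^4},\qquad|\nabla_v\nabla_{v'}\Psi|\le\frac{80\delta}{a^5}.\tag{8}$$
Combining (2), (7) and (8) with $\delta=a^7/600$, we obtain, for $v\neq v'$,
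$$\nabla_vF\ge\frac a2-\frac{26\delta}{a^4}>0,\qquad\nabla_v\nabla_{v'}F\le-\frac{a^2}6+\frac{86\delta}{a^5}<0.\tag{9}$$

**Monotonicity and submodularity.** If $|Y|\in\{K,K+1\}$, then $F(\mathbf 1_Y)\ge5/3-9\delta/a^3>1$. So $f(Y)=1$ whenever $|Y|\ge K$.

It suffices to check, for distinct $v,v'\notin Y$, that
$$f(Y+v)\ge f(Y)\qquad\text{and}\qquad f(Y+v)+f(Y+v')\ge f(Y)+f(Y+v+v').$$
If $|Y|\ge K$, all these values equal $1$. Otherwise the square spanned by the four indicator vectors lies in the region $y\le3/a$. Integrating (9) gives both inequalities for $F$. They are preserved by the nondecreasing concave map $\min\{1,\cdot\}$.

**Consistency.** At $x=\mathbf 1_Q$, the $i$-th summand of (6) vanishes if $Q\cap U_i=\emptyset$. By (5), it also vanishes if $Q\in\mathcal Q_i$. For each $i$, every singleton and every query of size less than $K$ falls into one of these two cases. Larger queries have value $1$.

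Hence $f(Q)=g(|Q|)$ on all queries and all singletons. The algorithm is deterministic, so its run on $f$ and the constructed stream is exactly the run above.

**The gap.** The final output $A$ lies in memory and so avoids every $U_i$. Thus $f(A)=g(|A|)\le G(1)<\alpha$.

By (P2), the set $O=\{e_1,\dots,e_k\}$ is undeleted, and $x=\mathbf 1_O$ has $p_i=1/k\le\delta$ for every $i$. Along the line $u+p=1$, the derivative of $H$ with respect to $p$ is $H_p-H_u\ge-3/a$. Also $H(1,0)\ge1-a$. Therefore
$$F(\mathbf 1_O)\ge4a+\Big(1-a-\frac{3\delta}a\Big)-\frac{9\delta}{a^3}>1.$$
So $f(O)=1$, which contradicts $\alpha$-robustness. $\square$

**Grace periods.** If deleted elements may remain in memory for $\tau$ further steps, exclude the first $\tau$ elements of epoch $i$ from $U_i$. For $n\ge2k(M+\tau)$ we still have $|U_i|\ge n/(4k)$. No query meeting $U_i$ contains an element deleted in an earlier epoch, so the rest of the proof is unchanged.

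## Proof of Theorem 2

For a bucket, let $\hat X$ be the set of all elements that have ever been in its core. This set is used only in the analysis.

**Lemma 1.** *Consider a bucket that has lost $d$ elements to deletions. Then:*

1. $f(X\cup B)\ge\theta|X\cup B|$.
2. $f(\hat X\mid X)\le2\theta d$ *and* $f(\hat X)\le2\theta k$.
3. *Every element $e$ that the bucket declined while open has $f(e\mid\hat X)\le\theta$.*

*Proof.* We maintain two invariants, which together imply part 1:
$$f(Y)\ge\theta|Y|\ \text{ for all }Y\subseteq X,\qquad f(Y\mid X)\ge2\theta|Y|\ \text{ for all }Y\subseteq B.$$
Deletions preserve both, by submodularity.

Consider an update (1), with $X$ and $B$ denoting the sets before the update. For $Y$ in the new buffer, comparing $J$ with $J\cup Y$ gives $f(Y\mid X\cup J)\ge2\theta|Y|$. This is the second invariant.

Next, every $Y\subseteq J$ satisfies $f(Y\mid X)\ge\theta|Y|$. For $Y=\{e\}$ this is the acceptance test. For any other $Y$,
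$$f(Y\mid X)\ge f(Y\setminus\{e\}\mid X)\ge2\theta|Y\setminus\{e\}|\ge\theta|Y|.$$
The first invariant follows, because $f(Y)\ge f(Y\cap X)+f(Y\cap J\mid X)$ for all $Y\subseteq X\cup J$.

For part 2, let $J_1,J_2,\dots$ be the blocks moved into the core, and let $X_l$ be the core just before $J_l$ was moved. Comparing $J_l$ with $J_l\setminus Y$ in (1) gives
$$f\big(Y\mid X_l\cup(J_l\setminus Y)\big)\le2\theta|Y|\qquad\text{for all }Y\subseteq J_l.$$
Since $X_l\subseteq J_1\cup\dots\cup J_{l-1}$, every $Z\subseteq\hat X$ satisfies
$$f(\hat X)-f(\hat X\setminus Z)=\sum_lf\big(Z\cap J_l\mid(\hat X\setminus Z)\cup J_1\cup\dots\cup J_{l-1}\big)\le2\theta|Z|.$$
Take $Z=\hat X\setminus X$ and $Z=\hat X$. Part 3 follows from submodularity. $\square$

**Lemma 2.** *If level $\theta$ has rejected every element of $Y$, then $f(Y)\le2\theta k+\theta|Y|$.*

*Proof.* Take a bucket that was open at the last of these rejections. It was open at all of them, and it declined every element of $Y$. By Lemma 1,
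$$f(Y)\le f(\hat X)+\sum_{e\in Y}f(e\mid\hat X)\le2\theta k+\theta|Y|.\qquad\square$$

**Approximation guarantee.** Fix a time $t$ with $\mathtt{OPT}_t>0$ and an optimal set $O$. Choose the level with
$$\frac{\mathtt{OPT}_t}{2(1+\epsilon)}<k\theta\le\frac{\mathtt{OPT}_t}2.\tag{10}$$
At most $m$ elements are deleted, so $\mu_t\le\mathtt{OPT}_t\le8k\theta$. As $\mu_t$ is nondecreasing, this level has not been dropped. Every undeleted element with $f(\{e\})>\theta$ is eligible for it.

By Lemma 1 and the feeding rule, its candidate always satisfies $f(S)\ge\theta|S|$. Consider the last restart, counting initialization as one. Let $X$ and $\hat X$ refer to the chosen bucket at that moment. Each element is accepted by at most one bucket of the level, so this bucket had lost at most $m/r\le\epsilon k$ elements.

If the bucket was closed at that moment, or if $|S|=k$ now, then
$$f(S)\ge(1-\epsilon)k\theta\ge(1/2-\epsilon)\mathtt{OPT}_t.$$
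Assume neither holds. Then the level has never been full. Let $Z\subseteq O$ be the elements that skipped this level in step 3. Every $e\in O\setminus Z$ has $f(e\mid S\cup\hat X)\le\theta$, for one of three reasons:

- Its singleton value is at most $\theta$.
- It was held in a bucket at the restart, or arrived afterwards, and so was fed to $S$.
- It was rejected before the restart, and so was declined by the chosen bucket.

Since $X\subseteq S$, Lemma 1 gives
$$f(O\setminus Z)\le f(S\cup\hat X)+k\theta\le f(S)+(1+2\epsilon)k\theta.\tag{11}$$
Each element of $Z$ was rejected by some level $\theta'<\epsilon^2\theta$. By Lemma 2 and subadditivity,
$$f(Z)\le\sum_{\theta'<\epsilon^2\theta}3k\theta'\le3\epsilon(1+\epsilon)k\theta\le4\epsilon k\theta.$$
Hence $f(S)\ge\mathtt{OPT}_t-(1+6\epsilon)k\theta\ge(1/2-3\epsilon)\mathtt{OPT}_t$.

**Memory.** Let $\ell=1+\log_{1+\epsilon}(8k)$. Levels with $\theta\ge\mu_t$ hold only elements of value above $\mu_t$, and there are at most $m$ such elements. At most $\ell$ other levels remain, each holding at most $(r+1)k$ elements. All queries involve only held elements and the arriving one.

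**Update time.** There are four kinds of work.

- Each insertion needs one singleton query.
- A rejection costs $O(r)$ queries. By step 3, an element is rejected at most $1+\log_{1+\epsilon}\epsilon^{-2}$ times.
- An acceptance costs $O(r)+\mathrm{poly}(k)$ queries. This also pays for the restart when a level becomes full, which costs $O(rk)$ and follows $rk$ acceptances.
- A deletion restarts at most $\ell$ levels, at a total cost of $O(\ell rk)$.

At most $N=1+\log_{1+\epsilon}(8k\Lambda)$ levels ever receive an element, so there are at most $rkN$ acceptances. This proves the first query bound. There are also at most $n\ell$ acceptances, which proves the second bound when $n\ge mk$. $\square$

## Proof of Theorem 3

Run Algorithm 1 with $\epsilon=1/8$ and without step 3. Give each level a filter $W$, initially empty, from which deletions remove nothing. When $e$ visits a level, ignore it if $f(e\mid W)\le2\theta$. Otherwise process it as before, and add it to $W$ if the level rejects it.

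**Memory and update time.** By construction and Lemma 2,
$$2\theta|W|\le f(W)\le2\theta k+\theta|W|.$$
Hence $|W|\le2k$ and $f(W)\le4\theta k$. At most $rk+2k$ elements ever pass the filter of a level, and every other visit costs $O(1)$ queries. The stated bounds follow by the accounting in the proof of Theorem 2.

**Approximation guarantee.** Choose the level with
$$\tfrac8{63}\mathtt{OPT}_t<k\theta\le\tfrac17\mathtt{OPT}_t.$$
Again $\mathtt{OPT}_t\le8k\theta$, so this level has not been dropped. If it is full or $|S|=k$, then $f(S)\ge\frac78k\theta\ge\mathtt{OPT}_t/9$.

Otherwise every undeleted element has singleton value at most $\theta$, was stopped by the filter, lies in $W$, or is held in a bucket and was fed to $S$. In each case its gain on $S\cup W$ is at most $2\theta$. So
$$\mathtt{OPT}_t\le f(S)+f(W)+2k\theta\le f(S)+6k\theta,$$
and $f(S)\ge\mathtt{OPT}_t/7$.

Filters are queried only during insertions. If all deletions come last, the filters can be discarded at the first deletion, and no deleted element is retained. $\square$

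## Proof of Theorem 4

Modify Algorithm 1 as follows.

- Use $r=\lceil m/(\epsilon^2k)\rceil$ buckets per level, and omit step 3.
- At each visited level, draw $s=\lceil\epsilon^{-1}\ln(rkN/\zeta)\rceil$ buckets independently and uniformly, with $N$ as above. Offer the element only to the open ones among these, until one accepts.
- Keep a candidate $S_j$ for each bucket $j$, and do not feed arrivals to it directly. Whenever the level accepts or loses an element, restart every $S_j$ from bucket $j$.

**Memory and update time.** Candidates contain only elements held in buckets, so the memory is at most $m+\ell rk$. Sampling costs $O(s\ell)$ queries per insertion. All remaining work is caused by at most $rkN$ acceptances and $m$ deletions, each costing $\mathrm{poly}(k,m,1/\epsilon)$.

**Failure probability.** Call a visit *wanted* if at least $\epsilon r$ buckets of the level would accept the element. Call it *missed* if it is wanted but the element is not accepted.

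Conditioned on the entire past and on the arriving element, a wanted visit is missed with probability at most $e^{-\epsilon s}$. Every wanted visit before the first miss is an acceptance. So the first miss, if there is one, occurs among the first $rkN$ wanted visits. Its probability is therefore at most $rkNe^{-\epsilon s}\le\zeta$.

**Approximation guarantee.** Assume that no visit is missed. Fix $t$, an optimal set $O$, and the level (10). Call a bucket *good* if it has lost at most $\epsilon k$ elements. At least $(1-\epsilon)r$ buckets are good.

If some good bucket $j$ is closed or has $|S_j|=k$, then $f(S_j)\ge(1-\epsilon)k\theta$, which suffices. Otherwise, for each good $j$ let
$$O_j=\{e\in O:f(e\mid S_j\cup\hat X_j)\le\theta\}.$$
An element of $O$ that is held in a bucket, or has singleton value at most $\theta$, lies in every $O_j$. Any other element of $O$ made a visit that was not wanted, so it is absent from fewer than $\epsilon r$ of these sets.

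For a uniformly random good $j$, each element of $O$ thus lies in $O_j$ with probability at least $1-2\epsilon$. Order $O$ as $o_1,o_2,\dots$. By submodularity,
$$\mathbb E f(O_j)\ge\sum_l\Pr[o_l\in O_j]\,f(o_l\mid\{o_1,\dots,o_{l-1}\})\ge(1-2\epsilon)\mathtt{OPT}_t.$$
As in (11), $f(O_j)\le f(S_j)+(1+2\epsilon)k\theta$. Hence some candidate has value at least $(1/2-3\epsilon)\mathtt{OPT}_t$. $\square$
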